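# The precision exponent of dual splitting under a per-agent message budget with application to load flattening

Claude

*Autonomous unpublished manuscript*

***Abstract*— This article determines how precisely $N$ agents can learn their optimal dual price when none of them may reveal more than $K$ best responses. The coupling cost is quadratic. Each agent has a private bounded constraint set and a private strongly convex regularizer. For fixed $K\ge2$, fixed dimension $d\ge2$, fixed conditioning and Gaussian message noise of bounded variance $\eta^2$, the minimax Mean Square Error is $\eta^2/N+N^{-2}(\eta^2+N^{-K})^{(K-2)/(K-1)}$, up to constants in the first term and logarithmic factors in the second. Without noise, the optimal exponent of $1/N$ is thus $K+1-1/(K-1)$, so that three messages per agent give $N^{-7/2}$. Protocols that poll the community in successive passes cannot exceed the exponent $K$. The optimal protocol holds back a small reserve of agents and uses their last messages to correct the answers of all the others. The lower bound covers every adaptive randomized protocol. The upper bound applies directly to the charging of electric vehicles.**

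## I. Introduction

This article concerns communities of agents who minimize a cost of their average action, each with constraints and a regularizer of its own. Belletti, Le Floch, Moura and Bayen [1] solve such problems by dual splitting: prices are announced and agents answer with noisy best responses. Their privacy criterion comes down to a budget on the number of answers an agent gives, and they evaluate two gradient methods under that budget. We ask for the best precision that any method can reach when no agent answers more than $K$ times.

For a fixed budget, the guarantees of [1] are of order $1/N$. Since the dual objective is a finite sum, variance reduction [2], [3], [4] does better when there is no noise. At fixed conditioning, Hannah, Liu, O'Connor and Yin [5] reach precision $\varepsilon$ with $O(N+N\log(1/\varepsilon)/\log N)$ gradients. This count is optimal up to a constant factor within restricted classes of algorithms [5], [6], [7]. For unrestricted randomized algorithms in high dimension, [8] gives the lower bound $\Omega(N+\sqrt N\log(1/\varepsilon))$. Differentially private coordination is studied in [9], [10], where noise is added to aggregated signals.

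These results do not settle our question. The complexity bounds count messages in total, whereas privacy limits each agent. Moreover, a constant factor in the count is a constant factor in the exponent of the precision. We find this exponent exactly, for a quadratic coupling cost, private regularizers, bounded constraint sets and fixed $d,K\ge2$. Without noise it equals $K+1-1/(K-1)$, and Theorem 1 gives the full dependence on Gaussian noise up to logarithmic factors. Theorem 2 shows that working in passes limits the exponent to $K$. From three messages on, the order in which agents spend their budgets therefore changes the precision by a power of $N$.

Several ingredients are classical. Our first phase combines the table of past gradients of [2], [3] with geometrically growing batches [11], [12]. Our second phase is a difference-in-differences estimate [13]. The lower bound uses a Gaussian prior, as in information-based complexity [14], that is locally nondeterministic in the spirit of [15]. To our knowledge, the reserve and the matching bound on how many agents can be polled early at accurate prices are new.

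Section II sets up the problem and Section III constructs the protocol. Section IV establishes the limits that the budget imposes on every protocol. Section V draws the two theorems and discusses load flattening.

## II. General problem formulation

Agent $n\in\{1,\dots,N\}$ chooses $u_n$ in a nonempty closed convex subset $\mathcal C_n$ of the unit ball of $\mathbb R^d$. Its regularizer $\mathrm r_n:\mathbb R^d\to\mathbb R$ is $\sigma$-strongly convex. Both $\mathcal C_n$ and $\mathrm r_n$ are private, while $\sigma$ and the target $o\in\mathbb R^d$ are public. We write $|\cdot|$ for the Euclidean norm and $B(x,t)$ for closed balls.

Main problem:

$$\min_u\ \frac12\Big|o-\frac1N\sum_{n=1}^Nu_n\Big|^2+\frac1N\sum_{n=1}^N\mathrm r_n(u_n)\quad\text{st }\forall n,\ u_n\in\mathcal C_n. \tag{1}$$

The best response to a price $\lambda$ is $u_n(\lambda)=\operatorname{argmin}_{u\in\mathcal C_n}\lambda^Tu+\mathrm r_n(u)$. It is $1/\sigma$-Lipschitz. Let $\bar u(\lambda)$ be the average response and $L=1+1/\sigma$. The dual objective $f$ of [1] is $1$-strongly convex and has the $L$-Lipschitz gradient $\nabla f(\lambda)=\lambda+o-\bar u(\lambda)$. Its minimizer $\lambda^*$ lies in $\mathcal D=B(-o,1)$, and

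$$|\lambda-\lambda^*|\le|\nabla f(\lambda)|\le L|\lambda-\lambda^*|. \tag{2}$$

A *protocol* repeatedly selects an agent $n$ and a price $\lambda\in\mathbb R^d$, and receives the message $u_n(\lambda)+\nu$. The noise vectors $\nu$ are independent and centered, with variance $\eta^2$ in each coordinate. The level $\eta\in[0,\eta_0]$ is known. Selections are arbitrary measurable functions of earlier messages and of the protocol's own randomness. Whatever the messages, no agent is selected more than $K$ times. The protocol ends by announcing a price $\hat\lambda$. We study

$$\mathcal E_K(N,\eta)=\inf_{\text{protocols}}\ \sup_{\text{instances of (1)}}\mathbb E|\hat\lambda-\lambda^*|^2 .$$

Throughout, $d\ge2$, $K\ge2$, $\sigma$ and $\eta_0$ are fixed. The positive constants $c$ and $C$ depend only on them and may change from line to line, and $N$ is large enough in terms of them. We set

$$\Lambda=\log N,\qquad \Phi=N^{-2}\left(\eta^2+N^{-K}\right)^{\frac{K-2}{K-1}},\qquad \|X\|=\left(\mathbb E|X|^2\right)^{1/2}.$$

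## III. Distributed optimization with a reserve

A small group of agents has little weight in the average, so its answers can be postponed until prices are more accurate. It then keeps up with the rest of the community while sending one message fewer. This section shows how to save that message and how to use it.

### A. Updates and parameters

Given an estimate $\hat u_s$ of $\bar u(\lambda_s)$, the price is updated by the projected step

$$\lambda_{s+1}=\Pi_{\mathcal D}\big(\lambda_s-(\lambda_s+o-\hat u_s)/L\big),\qquad \lambda_0=-o. \tag{3}$$

The exact step is a $(1-1/L)$-contraction that fixes $\lambda^*$. Hence $\varepsilon_s=\|\lambda_s-\lambda^*\|$ satisfies

$$\varepsilon_{s+1}\le(1-1/L)\varepsilon_s+\|\hat u_s-\bar u(\lambda_s)\|/L,\qquad\varepsilon_0\le1. \tag{4}$$

Let $q=1-1/(2L)$ and $\alpha=1/(16L^2)$. Let $S$ be the largest multiple of $K(K-1)$ for which $\rho=q^S$ satisfies

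$$\rho^2\ge\eta^2/\Lambda^3+(\Lambda^3/N)^K. \tag{5}$$

Then $0<S\le C\Lambda$, and the two sides of (5) agree up to a constant factor. The *reserve* $\mathcal R$ is a uniformly random set of

$$m=\left\lfloor\min\left(N/2,\ N^2\rho^{2/(K-1)}/\Lambda^2\right)\right\rfloor \tag{6}$$

agents. The others form the *bulk*. Since $K/(K-1)\le2$, we have $m\ge\Lambda^4-1$.

### B. Descent at two speeds

*1) Schedule:* The first phase has $S$ steps. The bulk makes $P=K$ passes during these steps and the reserve makes $P=K-1$. For either class $\mathcal A$, put $H=S/P$. Its pass $j$ consists of the steps $(j-1)H\le s<jH$. At each of them except the last, the number of agents polled is

$$k_s=\left\lfloor\alpha|\mathcal A|q^{2(jH-s)}\right\rfloor .$$

These numbers add up to less than $|\mathcal A|/2$. The last step polls all remaining agents of the class, and $k_s$ is then their number. At every step of pass $j$,

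$$\max(1,k_s)\ge\tfrac{\alpha}{2}|\mathcal A|q^{2(jH-s)},\qquad k_sq^{2s}\le4|\mathcal A|q^{2jH}. \tag{7}$$

> **Data:** Target $o$, bulk and reserve, table $y_n=0$ for all $n$
> **Result:** Price $\lambda_S$ and last messages $(y_n)$
>
> For $s=0,\dots,S-1$:
> 1. In each class $\mathcal A$, let $U$ be the agents not yet polled in its current pass. Draw a uniform batch $G\subset U$ of size $k_s$.
> 2. Send $\lambda_s$ to each $n\in G$ and receive $y_n'$.
> 3. Form $V_{\mathcal A}=\sum_{n\in\mathcal A}y_n+\frac{|U|}{k_s}\sum_{n\in G}(y_n'-y_n)$, omitting the last term if $k_s=0$.
> 4. Apply (3) with $\hat u_s=\frac1N\sum_{\mathcal A}V_{\mathcal A}$. Set $y_n\leftarrow y_n'$ for the polled agents.
>
> **Algorithm 1:** Descent at two speeds

*2) Convergence:* We prove $\varepsilon_s\le q^s$ by induction. Assume this up to step $s$, and consider a class $\mathcal A$ in its pass $j$. The error $V_{\mathcal A}-\sum_{\mathcal A}u_n(\lambda_s)$ has three parts.

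First, the agents already polled in this pass answered at earlier prices. Summing over the earlier steps $\tau$ of the pass, their contribution has norm $\|\cdot\|$ at most

$$\sum_{\tau}2Lk_\tau q^\tau\le2L\alpha|\mathcal A|q^s\sum_{\tau<s}q^{s-\tau}\le|\mathcal A|q^s/4.$$

Second, the noise in their messages has norm at most $\eta\sqrt{d|\mathcal A|}$.

The third part is the sampling error on $U$. Let $x_n$ be $u_n(\lambda_s)$ minus the message of $n$ in pass $j-1$, that message being $0$ if $j=1$. Given the past, the sampling error has mean square at most

$$\frac{|\mathcal A|}{\max(1,k_s)}\Big(\sum_{n\in\mathcal A}|x_n|^2+|\mathcal A|d\eta^2\Big).$$

For $k_s\ge1$ this is the variance bound for sampling without replacement, and for $k_s=0$ it is the Cauchy–Schwarz inequality. The induction hypothesis and (7) for pass $j-1$ give

$$\mathbb E\sum_{\mathcal A}|x_n|^2\le C|\mathcal A|\big(Sq^{2(j-1)H}+\eta^2\big).$$

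For $j=1$ this follows from $|x_n|\le1$.

Now use (7), $q^H=\rho^{1/P}$ and $q^{jH}\ge\rho$. The second and third parts together have mean square at most

$$Cq^{2s}|\mathcal A|\left(S\rho^{-2/P}+\eta^2\rho^{-2}\right).$$

By (5) and (6) this is at most $Cq^{2s}N^2/\Lambda$ for both classes. Therefore $\|\hat u_s-\bar u(\lambda_s)\|\le q^s/2$, and (4) closes the induction. We have proved the following.

**Lemma 1:** Algorithm 1 satisfies $\|\lambda_s-\lambda^*\|\le q^s$ for $0\le s\le S$. It uses $K$ messages from each agent of the bulk and $K-1$ from each agent of the reserve.

### C. Spending the reserve

*1) Representative subsets:* Let $w_n(\lambda)=u_n(\lambda)-u_n(\lambda^*)$. Write $\bar w$ for its average over all agents and $\bar w_G$ for its average over a set $G$. Let $G$ be uniformly distributed with size $k\ge1$.

By Hoeffding's inequality [16], the mean of $k$ numbers drawn without replacement from a population in $[-B,B]$ deviates from the population mean by $x$ or more with probability at most $2e^{-kx^2/(2B^2)}$. Apply this to each coordinate, with $B=L|\lambda-\lambda^*|$, at each point of an $N^{-K-1}$-net of $\mathcal D$. The net has polynomial size and each $w_n$ is $L$-Lipschitz. Thus, with probability at least $1-N^{-2K}$,

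$$|\bar w_G(\lambda)-\bar w(\lambda)|\le C\sqrt{\Lambda/k}\,|\lambda-\lambda^*|+CN^{-K}\quad\text{for all }\lambda\in\mathcal D.$$

The left side never exceeds $4$, which yields the next lemma.

**Lemma 2:** For every random price $\lambda\in\mathcal D$, even one that depends on $G$,

$$\|\bar w_G(\lambda)-\bar w(\lambda)\|\le C\sqrt{\Lambda/k}\,\|\lambda-\lambda^*\|+CN^{-K}.$$

*2) Correcting the table:* Let $p_n$ be the price at which the final entry $y_n$ was obtained, and let $\bar y$ be the average entry. The second phase estimates how the average response changes between the prices $p_n$ and the current price. It takes $J=\lceil\Lambda/\log(1/q)\rceil$ steps, with batch sizes

$$k_t'=\left\lceil\Lambda^2+(1-q)mq^{J-t}/4\right\rceil,\qquad0\le t<J.$$

These add up to at most $C\Lambda^3+m/4\le m/2$.

> **Data:** Output of Algorithm 1, with the table frozen
> **Result:** Price $\hat\lambda=\lambda_{S+J}$
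>
> 1. Draw uniformly random disjoint subsets of $\mathcal R$: a control group of size $\lfloor m/2\rfloor$ and batches $G_t$ of sizes $k_t'$.
> 2. Send each control agent $n$ the price $p_{n'}$ of an independent uniform $n'\in\{1,\dots,N\}$, and receive $y_n'$. Let $Z$ be the average of $y_n'-y_n$ over this group.
> 3. For $t=0,\dots,J-1$, poll $G_t$ at $\lambda_{S+t}$. Let $Z_t$ be the average of $y_n'-y_n$ over $G_t$. Apply (3) with $\hat u_{S+t}=\bar y+Z_t-Z$.
>
> **Algorithm 2:** Correction by the reserve

*3) Error of the correction:* Let $\mathcal F$ be the history of the first phase, $b_n=u_n(\lambda^*)-y_n$ and $\beta=\eta+\Lambda^{3/2}\rho$. By Lemma 1 and (7), the average of $|p_n-\lambda^*|^2+|b_n|^2$ over either class has expectation at most $C\beta^2$. Also

$$\mathbb E[Z\mid\mathcal F]=\bar b_{\mathcal R}+\frac1N\sum_n\bar w_{\mathcal R}(p_n).$$

Let $\bar\nu$ and $\bar\nu_t$ be the average noise in the table and in the new messages of $G_t$. With $\lambda=\lambda_{S+t}$, we have the identity

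$$\begin{aligned}\hat u_{S+t}-\bar u(\lambda)={}&\bar\nu+\bar\nu_t+(\bar b_{G_t}-\bar b_{\mathcal R})-(Z-\mathbb E[Z\mid\mathcal F])\\&+\frac1N\sum_n\big(w_n(p_n)-\bar w(p_n)\big)+\frac1N\sum_n\big(\bar w(p_n)-\bar w_{\mathcal R}(p_n)\big)\\&+\bar w_{G_t}(\lambda)-\bar w(\lambda).\end{aligned}$$

The first line consists of noise averages and of sampling errors that are centered given $\mathcal F$. Its norm is at most $C\beta/\sqrt{k_t'}$.

The schedule does not depend on the messages. By symmetry, $\mathcal R$ and every batch of either phase are uniformly distributed subsets of $\{1,\dots,N\}$, so Lemma 2 applies to each of them.

In the first sum of the second line, group the agents by the batch in which they last answered. There are at most $2S$ such batches, and $\sqrt{k_\tau}q^\tau\le2\sqrt N\rho$ for each by (7). This sum thus has norm at most

$$\frac CN\sum_\tau\sqrt{\Lambda k_\tau}\,q^\tau+CN^{-K}\le C\beta/\sqrt N.$$

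The second sum has norm at most $C\sqrt{\Lambda/m}\,\sqrt S\rho+CN^{-K}\le C\beta/\sqrt m$. Since $k_t'\ge\Lambda^2$, the third line has norm at most $\varepsilon_{S+t}/2+CN^{-K}$.

Consequently (4) gives $\varepsilon_{S+t+1}\le q\varepsilon_{S+t}+C\beta/\sqrt{k_t'}$, and

$$\varepsilon_{S+J}\le q^J\rho+\frac{C\beta}{\sqrt m}\sum_{t<J}q^{(J-t)/2}\le\frac{C\beta}{\sqrt m}.$$

If $m=\lfloor N/2\rfloor$, then $\beta^2/m\le C\eta^2/N+\Lambda^CN^{-K-1}$, and $N^{-K-1}\le\Phi$. Otherwise $\beta^2/m\le C\Lambda^5N^{-2}\rho^{2(K-2)/(K-1)}\le\Lambda^C\Phi$. This proves the upper bound.

**Proposition 1:** Algorithms 1 and 2 together use at most $K$ messages per agent and $O(\log N)$ price updates. On every instance of (1),

$$\mathbb E|\hat\lambda-\lambda^*|^2\le C\eta^2/N+\Lambda^C\Phi.$$

## IV. Limits imposed by the privacy budget

In this section the noise is Gaussian, possibly zero. We run an arbitrary protocol on a random instance. All bounds are uniform over protocols, so we may fix the protocol's own randomness.

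### A. Random instances

*1) Construction:* Let $h_0=\min(1,\sigma/3)$. The numbers $h=2^{-l}h_0\ge N^{-K}$ with $l\ge0$ an integer are called *scales*. For each scale, take a maximal $h$-separated set of *centers* in $B(0,h_0)$. Every point of that ball is within $h$ of a center.

Fix a smooth function $\chi$ that equals $1$ on $B(0,1)$ and vanishes outside $B(0,2)$. With $a=\Lambda^{-3}$, define

$$\psi_n(\lambda)=a\sum_{h,z}h\,(\zeta_{h,z}+\xi_{n,h,z})^T(\lambda-z)\,\chi\Big(\frac{\lambda-z}h\Big),$$

where the sum is over scales and their centers. The common coefficients $\zeta_{h,z}$ and the individual coefficients $\xi_{n,h,z}$ are independent standard Gaussian vectors. Adding $v$ to $\zeta_{h,z}$ or to $\xi_{n,h,z}$ changes $\nabla\psi_n$ by exactly $ahv$ on $B(z,h)$. The change is at most $Cah|v|$ everywhere and vanishes outside $B(z,2h)$.

Let $\Pi$ be the projection onto the unit ball. We take $o=0$ and

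$$u_n(\lambda)=\Pi\big(-\lambda/(2\sigma)\big)-\nabla\psi_n(\lambda),\qquad g(\lambda)=\lambda-\bar u(\lambda). \tag{8}$$

*2) Admissibility:* Let $\mathcal G$ be the event that all coefficients have norm at most $\Lambda$. There are polynomially many, so $\mathbb P(\mathcal G^c)\le N^{-2}$. Each point lies in a bounded number of supports per scale. On $\mathcal G$, the Hessian of $\psi_n$ therefore has norm at most $Ca\Lambda^2\le1/(4\sigma)$. Also, $\psi_n$ is supported in $B(0,\sigma)$.

On $\mathcal G$, let $\mathcal C_n$ be the unit ball and let $\mathrm r_n$ be the Fenchel–Legendre transform of $\varphi_n(x)=|x|^2/(4\sigma)+\psi_n(-x)$. The Hessian of $\varphi_n$ lies between $I/(4\sigma)$ and $3I/(4\sigma)$, so $\mathrm r_n$ is finite and $\sigma$-strongly convex.

For $|\lambda|\le2\sigma$, the unconstrained response $\nabla\varphi_n(-\lambda)$ lies in the unit ball and equals (8). For $|\lambda|>2\sigma$, the point $u=-\lambda/|\lambda|$ has $\nabla\mathrm r_n(u)=2\sigma u$ and meets the optimality condition on the ball. So on $\mathcal G$, (8) comes from an instance of (1) and $g=\nabla f$. By (2), $|\lambda^*|\le|g(0)|\le h_0/4$. We run the protocol on (8) even off $\mathcal G$, but refer to $\lambda^*$ only on $\mathcal G$.

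*3) Conditional laws:* Let $\Theta$ be the standard Gaussian vector of all coefficients and standardized noises. Each message is an affine function of $\Theta$, and this function is determined by the earlier messages. Call a shift $\Delta$ of $\Theta$ *invisible* if it leaves the messages received so far unchanged.

By induction on the number of messages, the conditional law of $\Theta$ is Gaussian and its covariance is the orthogonal projector onto the invisible shifts. If $\lambda$ is determined by these messages, $g(\lambda)$ is thus conditionally Gaussian. Denote its conditional covariance by $\Sigma(\lambda)$. If an invisible $\Delta$ changes $e^Tg(\lambda)$ by $x$, then

$$e^T\Sigma(\lambda)e\ge x^2/|\Delta|^2. \tag{9}$$

*4) Small balls:* A Gaussian vector $X$ in $\mathbb R^d$ with covariance at least $s^2I$ satisfies

$$\mathbb P(|X|\le t)\le2(t/s)^2\,\mathbb P(|X|\le s)\qquad(0\le t\le s). \tag{10}$$

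Indeed, its law is a mixture of laws $\mathcal N(\mu,s^2I)$. For each of them, up to a factor independent of $t$, the left side equals

$$t^d\int_{|x|\le1}e^{-t^2|x|^2/(2s^2)}\cosh(t\mu^Tx/s^2)\,dx.$$

The integrand is at most $\sqrt e$ times its value at $t=s$, and $d\ge2$. In particular, $\mathbb P(|X|\le t)\le2(t/s)^2$ for all $t\ge0$.

### B. No protocol can build a much larger reserve

*1) Counting jumps:* Let $8N^{-K}\le R\le h_0$ and $t>0$. Suppose that query $i$ sends the price $\lambda_i$ to agent $n_i$. Call it *fresh* if all earlier prices of $n_i$ are at distance at least $2R$ from $\lambda_i$. Call it an $(R,t)$*-jump* if, in addition, $|\lambda_i-\lambda^*|\le t$. We show that

$$\mathbb E\big[\mathbf 1_{\mathcal G}\,\#\{(R,t)\text{-jumps}\}\big]\le C\Lambda^7(Nt/R)^2. \tag{11}$$

There are at most $KN$ queries, so we may assume $t\le R/2$. Every jump then lies in $B(0,h_0)$.

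Let $\kappa_i$ be the number of agents whose prices before query $i$ are all at distance at least $R$ from $\lambda_i$. A fresh query has $\kappa_i\ge1$. For each power of two $k\le N$, let $I_k$ be the set of fresh queries in $B(0,h_0)$ with $k\le\kappa_i<2k$. Whether $i\in I_k$ is determined before its answer arrives. We need two facts about $I_k$.

First, on $\mathcal G$ fewer than $2k$ queries of $I_k$ lie in $B(\lambda^*,R/2)$. Such queries are within $R$ of each other, so freshness forces them to address distinct agents. If $i_0$ is the earliest of them, freshness also shows that all these agents are counted in $\kappa_{i_0}<2k$.

Second, just before a query $i\in I_k$ is answered,

$$\Sigma(\lambda_i)\succeq s^2I,\qquad s=\frac{aR\sqrt k}{8N}\le R/2.$$

To see this, take a scale $h\in(R/8,R/4]$ and a center $z$ within $h$ of $\lambda_i$. Add a unit vector $e$ to $\xi_{n,h,z}$ for $k$ of the agents counted in $\kappa_i$. This shift is invisible because $3h<R$. It has squared norm $k$ and changes $e^Tg(\lambda_i)$ by $ahk/N$, so (9) applies.

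If $s\le Lt$, the first fact bounds the number of jumps in $I_k$ by $2k\le2k(Lt/s)^2$. If $s>Lt$, apply (10) conditionally to each query and sum:

$$\mathbb E\,\#\{i\in I_k:|g(\lambda_i)|\le Lt\}\le2(Lt/s)^2\,\mathbb E\,\#\{i\in I_k:|g(\lambda_i)|\le s\}.$$

By (2), on $\mathcal G$ the set on the left contains all jumps in $I_k$. By (2) and the first fact, the expectation on the right is at most $2k+KN\,\mathbb P(\mathcal G^c)\le3k$.

In both cases $I_k$ contributes at most $6k(Lt/s)^2=C\Lambda^6(Nt/R)^2$. Summing over $k$ proves (11).

*2) Counting agents:* Let $M_j(t)$ be the number of agents for which one of their first $j$ prices is within $t$ of $\lambda^*$, with $M_0=0$. For $j\ge1$ and $t\ge32N^{-K}$, put $\theta=(t/h_0)^{1/j}$ and $t_l=h_0\theta^l$.

Suppose $\theta\le1/2$ and consider an agent counted in $M_j(t)$. Let $i_l$ be the rank, among its own prices, of the first one within $t_l$ of $\lambda^*$. Since $1\le i_0\le\dots\le i_j\le j$, we have $i_{l-1}=i_l$ for some $l$. That price is within $t_l$ of $\lambda^*$, and all earlier ones are farther than $t_{l-1}$. It is therefore a $(t_{l-1}/4,t_l)$-jump.

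Summing (11) over $l$ bounds $\mathbb E[\mathbf 1_{\mathcal G}M_j(t)]$ by $C\Lambda^7N^2\theta^2$. For $\theta>1/2$ the same bound follows from $M_j\le N$. This proves the counterpart of (6).

**Lemma 3:** For $1\le j\le K$ and $t\ge32N^{-K}$,

$$\mathbb E[\mathbf 1_{\mathcal G}M_j(t)]\le C\Lambda^7N^2t^{2/j}.$$

### C. Hiding a common change of behavior

For $1\le j\le K$, let $\delta_j$ be the largest scale not exceeding $(N\Lambda^8)^{-j/2}$. By Lemma 3 and Markov's inequality, the event

$$\mathcal G_j=\mathcal G\cap\{M_j(4\delta_j)\le N/\sqrt\Lambda\}$$

has probability $1-o(1)$. Write $\delta=\delta_j$. Consider a time at which every agent has sent at most $j$ messages, and a price $\lambda$ determined by the messages so far. We bound $\Sigma(\lambda)$ from below at every outcome in $\mathcal G_j$ for which $|\lambda-\lambda^*|\le\delta$.

Fix a unit vector $e$ and a center $z$ of scale $\delta$ within $\delta$ of $\lambda$. Add $e$ to $\zeta_{\delta,z}$. This adds the same function $\omega$ to every $\nabla\psi_n$. We have $\omega(\lambda)=a\delta e$ and $|\omega|\le Ca\delta$, and $\omega$ vanishes outside $B(\lambda,3\delta)$.

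At most $N/\sqrt\Lambda$ agents have been polled in that ball. For each of them, let $D_n$ be the distance from $\lambda$ to those of its first $j-1$ prices that have already been sent, capped at $h_0$. We cancel the effect of $\omega$ on its messages as follows.

- If $\max(\eta,D_n)\le16\delta$, subtract $e$ from $\xi_{n,\delta,z}$.
- Otherwise, if $\eta\ge D_n$, shift the standardized noises of its messages. Each moves by at most $Ca\delta/\eta$.
- Otherwise $D_n>\max(16\delta,\eta)$, and only its $j$-th price $x$ lies in $B(\lambda,3\delta)$. Take a scale $h\in(D_n/16,D_n/8]$ and a center $z'$ within $h$ of $x$. Subtract $\omega(x)/(ah)$ from $\xi_{n,h,z'}$. Its earlier messages are unaffected because $3\delta+3h<D_n$.

Each correction has squared norm at most $C\delta^2(\delta+\eta+D_n)^{-2}$ and changes $\nabla\psi_n(\lambda)$ by at most $Ca\delta$. The total shift $\Delta$ is invisible. It changes $e^Tg(\lambda)$ by at least $a\delta(1-C/\sqrt\Lambda)\ge a\delta/2$.

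Let $D_n^*$ be the distance from $\lambda^*$ to the first $j-1$ prices of agent $n$, so that $D_n\ge\min(h_0,D_n^*-\delta)$. Group the agents by the smallest scale $t\ge\max(\delta+\eta,D_n^*)$. Those for which there is no such scale contribute at most $C\delta^2$ each. We obtain $|\Delta|^2\le C\delta^2W_j$, where

$$W_j=\delta_j^{-2}+N+\sum_{\text{scales }t\ge\delta_j+\eta}M_{j-1}(t)/t^2. \tag{12}$$

Now (9) gives the following.

**Lemma 4:** Suppose every agent has sent at most $j$ messages, and $\lambda$ is determined by the messages so far. On $\mathcal G_j\cap\{|\lambda-\lambda^*|\le\delta_j\}$,

$$\Sigma(\lambda)\succeq c\,a^2W_j^{-1}I.$$

To turn this into an error bound, suppose $W_K\le W$ with probability $1-o(1)$, for a deterministic $W\ge\delta_K^{-2}$. Put $v^2=ca^2/W$, so that $v\le\delta_K$. The event $\{\Sigma(\hat\lambda)\succeq v^2I\}$ is determined by the messages. Hence Lemma 4, (2) and (10) give

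$$\mathbb P\Big(\mathcal G,\ |\hat\lambda-\lambda^*|\le\frac v{4L}\Big)\le o(1)+\mathbb P\Big(\Sigma(\hat\lambda)\succeq v^2I,\ |g(\hat\lambda)|\le\frac v4\Big)\le o(1)+\frac18.$$

Since $\mathbb P(\mathcal G)=1-o(1)$, we reach the conclusion of this section.

**Proposition 2:** If $W\ge\delta_K^{-2}$ and $W_K\le W$ with probability $1-o(1)$, then

$$\mathbb E\big[\mathbf 1_{\mathcal G}|\hat\lambda-\lambda^*|^2\big]\ge c/(\Lambda^6W).$$

The event $\mathcal G$ depends only on the instance. After averaging over the protocol's own randomness, such a bound is therefore a lower bound on its worst-case Mean Square Error.

## V. Optimal precision and application to load flattening

### A. Precision under the budget

*1) Arbitrary protocols:* Suppose first that $\eta^2\le N^{-(K-1)}$. Then $\Phi\le2N^{-K}$, so the first two terms of $W_K$ are at most $\Lambda^C/\Phi$. By Lemma 3, the sum in (12) has expectation on $\mathcal G$ at most

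$$C\Lambda^8N^2(\delta_K+\eta)^{-\frac{2(K-2)}{K-1}}\le\Lambda^C/\Phi.$$

Markov's inequality and Proposition 2 give $\mathcal E_K\ge\Phi/\Lambda^C$.

For any $\eta>0$, take a vector $b$ of norm $\eta/(2\sqrt{KN})$ and $o=0$. Compare the instance in which every $\mathcal C_n$ is $\{b\}$ with the one in which every $\mathcal C_n$ is $\{-b\}$. The optimal prices are $\pm b$. The laws of the messages have Kullback–Leibler divergence at most $1/2$, hence total variation distance at most $1/2$. On one of the two instances, the error is thus at least $|b|$ with probability at least $1/4$. This gives $\mathcal E_K\ge\eta^2/(16KN)$.

When $\eta^2>N^{-(K-1)}$ we have $\Phi\le2\eta^2/N$, so the last bound suffices. Together with Proposition 1, this proves the main result.

**Theorem 1:** Fix $d\ge2$, $K\ge2$, $\sigma>0$ and $\eta_0$. There is a constant $C$ such that, for $N\ge C$ and Gaussian noise of level $0\le\eta\le\eta_0$,

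$$\frac{\eta^2}{CN}+\frac{\Phi}{\log^CN}\ \le\ \mathcal E_K(N,\eta)\ \le\ \frac{C\eta^2}N+\Phi\log^CN,$$

where $\Phi=N^{-2}(\eta^2+N^{-K})^{(K-2)/(K-1)}$. The upper bound holds for any independent centered noise of variance $\eta^2$ per coordinate.

Up to logarithmic factors, there are three regimes. The last two coincide when $K=2$.

| Noise level | Optimal Mean Square Error |
|---|---|
| $\eta^2\ge N^{-(K-1)}$ | $\eta^2/N$ |
| $N^{-K}\le\eta^2\le N^{-(K-1)}$ | $\eta^{2(K-2)/(K-1)}/N^2$ |
| $\eta^2\le N^{-K}$ | $N^{-(K+1)+1/(K-1)}$ |

*2) Protocols that work in passes:* Say that a protocol *works in passes* if, for every $j$, all $j$-th messages precede all $(j+1)$-th messages. The order and the prices within a pass may be adaptive. This class includes the holistic method of [1], as well as cyclic and reshuffled incremental methods.

Let $\eta=0$. We claim that for $0\le j<K$, with probability $1-o(1)$,

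$$M_j(t)\le\Lambda^CN^{j+1}t^2\quad\text{for all scales }t. \tag{13}$$

This is trivial for $j=0$. If it holds for $j-1$, then (12) gives $W_j\le\Lambda^CN^j$ with probability $1-o(1)$. Intersect this event with $\mathcal G_j$.

Throughout the first $j$ passes, no agent has sent more than $j$ messages. On this intersection, Lemma 4 therefore applies to each query of those passes that lies within $\delta_j$ of $\lambda^*$. It gives $\Sigma(\lambda_i)\succeq v^2I$ just before the answer, with $v^2=N^{-j}/\Lambda^C$.

For $t\le\delta_j$, it follows that $M_j(t)$ is at most the number of queries with $\Sigma(\lambda_i)\succeq v^2I$ and $|g(\lambda_i)|\le Lt$. By (10), that number has expectation at most $2KN(Lt/v)^2$. Markov's inequality and a union bound over the $O(\Lambda)$ scales give (13) for these $t$. For $t>\delta_j$, (13) follows from $M_j\le N$. This completes the induction.

Taking $j=K-1$ shows that $W_K\le\Lambda^CN^K$ with probability $1-o(1)$, and Proposition 2 applies. Noise cannot help, since a protocol could add it to the messages itself. Conversely, Algorithm 1 with an empty reserve works in passes, and the proof of Lemma 1 is unchanged. We obtain the second theorem.

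**Theorem 2:** Under the assumptions of Theorem 1, every protocol that works in passes has worst-case Mean Square Error at least $N^{-K}/\log^CN$. When $\eta=0$, one such protocol attains $N^{-K}\log^CN$.

Without noise, budgets of $2$, $3$, $4$ and $5$ messages thus give the exponents $2$, $3$, $4$ and $5$ in passes. In the best order they give $2$, $7/2$, $14/3$ and $23/4$.

### B. Charging electric vehicles

The load flattening program of [1] is (1) with $d=24$ and $\mathrm r_n(u)=\sigma|u|^2/2$, once the feasible schedules are scaled into the unit ball. Proposition 1 applies to it, including with the Laplace noise used there.

After $\hat\lambda$ is announced, each vehicle follows the feasible schedule $u_n(\hat\lambda)$ without sending it. This schedule is within $|\hat\lambda-\lambda^*|/\sigma$ of its optimal one. The duality gap is $\frac12|\nabla f(\hat\lambda)|^2$, so by (2) the expected excess cost also obeys the bound of Proposition 1.

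The budget holds for every vehicle in every run, whereas the incremental method of [1] controls it on average. The bound for that method also contains a term of order $1/N$ due to differences between vehicles, which remains as $\eta\to0$. Two messages per vehicle reduce this term to $N^{-2}\log^CN$.

The bound stated in [1] for the holistic method is of order $\eta^2/N$. It has no term for the initial error, and so cannot hold as written for fixed $K$: at $\eta=0$ it would make $K$ gradient steps exact. Theorem 1 shows when a different protocol delivers that order on the class (1). Up to logarithmic factors, the community must have at least $\eta^{-2/(K-1)}$ members, and this size suffices.

Our lower bounds use regularizers that vary between agents, as the general formulation of [1] allows. They are not claimed for a common known regularizer or for polyhedral charging constraints, where extra structure may give faster rates.

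## VI. Conclusion

For problem (1) with private regularizers and fixed $d,K\ge2$, the precision allowed by a per-agent message budget has been determined up to logarithmic factors. When Gaussian noise is large, averaging sets the limit. When it is small and $K\ge3$, the limit depends on how many agents can be brought close to the optimal price with one message left, and a reserve outperforms every method that works in passes. The results are asymptotic in $N$, and the logarithmic factors have not been optimized. The case $d=1$, budgets that grow with $N$ and the sharp dependence on $\sigma$ are left open.

## References

[1] F. Belletti, C. Le Floch, S. Moura, and A. M. Bayen, "Privacy-preserving dual splitting distributed optimization with application to load flattening in California," in *IEEE Conference on Decision and Control*, 2015.

[2] N. Le Roux, M. Schmidt, and F. Bach, "A stochastic gradient method with an exponential convergence rate for finite training sets," in *Advances in Neural Information Processing Systems*, 2012.

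[3] A. Defazio, F. Bach, and S. Lacoste-Julien, "SAGA: A fast incremental gradient method with support for non-strongly convex composite objectives," in *Advances in Neural Information Processing Systems*, 2014.

[4] R. Johnson and T. Zhang, "Accelerating stochastic gradient descent using predictive variance reduction," in *Advances in Neural Information Processing Systems*, 2013.

[5] R. Hannah, Y. Liu, D. O'Connor, and W. Yin, "Breaking the span assumption yields fast finite-sum minimization," arXiv:1805.07786, 2018.

[6] Y. Arjevani and O. Shamir, "Dimension-free iteration complexity of finite sum optimization problems," arXiv:1606.09333, 2016.

[7] Y. Han, G. Xie, and Z. Zhang, "Lower complexity bounds of finite-sum optimization problems: The results and construction," arXiv:2103.08280, 2021.

[8] B. Woodworth and N. Srebro, "Tight complexity bounds for optimizing composite objectives," arXiv:1605.08003, 2016.

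[9] S. Han, U. Topcu, and G. J. Pappas, "Differentially private distributed constrained optimization," arXiv:1411.4105, 2014.

[10] J. Hsu, Z. Huang, A. Roth, and Z. S. Wu, "Jointly private convex programming," arXiv:1411.0998, 2014.

[11] M. P. Friedlander and M. Schmidt, "Hybrid deterministic-stochastic methods for data fitting," *SIAM Journal on Scientific Computing*, vol. 34, no. 3, 2012.

[12] R. Frostig, R. Ge, S. M. Kakade, and A. Sidford, "Competing with the empirical risk minimizer in a single pass," arXiv:1412.6606, 2014.

[13] O. Ashenfelter and D. Card, "Using the longitudinal structure of earnings to estimate the effect of training programs," *Review of Economics and Statistics*, vol. 67, no. 4, 1985.

[14] J. F. Traub, G. W. Wasilkowski, and H. Woźniakowski, *Information-Based Complexity*. Academic Press, 1988.

[15] L. D. Pitt, "Local times for Gaussian vector fields," *Indiana University Mathematics Journal*, vol. 27, no. 2, 1978.

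[16] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *Journal of the American Statistical Association*, vol. 58, no. 301, 1963.
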